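# Conditional variance estimation in regression models with long memory errors and a rough mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional variance in univariate random design regression when the mean is only $s$-Hölder, $0<s\le1$, and the scale function has smoothness $\beta\in[1,2]$. The predictors are stationary, have bounded Lipschitz conditional densities and may have long memory. The errors are independent of them and are correlated at some fixed lag. Their covariances decay at least like $l^{-\alpha}$, and those of their products like $l^{-2\alpha}$. We show that the pointwise minimax rate, in probability, is
$$n^{-\beta/(2\beta+1)}+n^{-4s/(4s+1)}+n^{-\alpha}.$$
If the mean is rough and the memory is not too strong, this is strictly faster than any rate attainable with independent Gaussian errors. For linear long memory errors, our estimator obeys the small/large bandwidth dichotomy that Kulik and Wichelhaus obtained for a twice differentiable mean. It does so whenever $s\ge\beta/(4\beta+4)$, that is, $s\ge1/6$ for $\beta=2$. Ratios of conditional variances can be estimated at a polynomial rate for every bounded measurable mean.

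**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20, 62C20, 62M10.

**Keywords and phrases:** long memory, conditional variance, random design, rough mean, minimax rate.

## 1. Introduction: Variance estimation with a rough mean and long memory errors

Let the data follow the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i. \tag{1.1}$$
The real predictors $X_i$ are stationary and independent of the stationary errors $\varepsilon_i$. The errors have mean zero, variance one and covariances $\gamma(l)=\mathrm E[\varepsilon_0\varepsilon_l]$. We want to estimate $\sigma^2(x)$ without knowing $m$.

Kulik and Wichelhaus [9, Theorem 3.5] smooth the squared Nadaraya–Watson residuals with a bandwidth $h$. Their predictors and errors are linear processes with long range dependence (LRD), and $\gamma(l)$ is of order $l^{-\alpha}$. If $hn^{1-2\alpha}\to0$, their estimator is asymptotically normal with rate $\sqrt{nh}$. If $hn^{1-2\alpha}\to\infty$, the rate is $n^\alpha$ and the limit is a Rosenblatt variable minus a multiple of a $\chi^2$ variable. Their argument uses two derivatives of $m$, and several conditions linking $h$ to the bandwidth for the mean.

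This paper determines how much smoothness of $m$ is needed. The rough part of $m(X_i)$ behaves like white noise, so it inflates squared residuals but hardly affects lagged products. Given $X_i=u$ and $X_{i-k}=v$, the covariance of $Y_i$ and $Y_{i-k}$ is $\gamma(k)\sigma(u)\sigma(v)$. If $\gamma(k)\ne0$, this determines $\sigma$ up to one constant. That constant can be estimated from all pairs of close predictors, not only those near $x$.

To define the estimator, fix a lag $k\ge1$ and index the observations by $i=1-k,\dots,n$. Sums run over $1,\dots,n$ unless stated otherwise. After an affine change of the predictor, we work on $\mathcal I=[0,1]$ and take $x\in\mathcal I$. Let $s$ and $\beta$ be the smoothness of $m$ and $\sigma$, and write $K_h=K(\cdot/h)$ for a kernel $K$.

Divide $\mathcal I$ into $M=\lceil(nh)^{1/(2+s)}\rceil$ cells $B$ of length $\delta=1/M$. For $u\in\mathcal I$, let $w_i=w_i(u,B)$ be proportional to $K_h(X_i-u)1_B(X_{i-k})$, with sum one. Put
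$$\hat C(u,B)=\sum_iw_iY_iY_{i-k}-\sum_iw_iY_i\sum_iw_iY_{i-k},\qquad \hat\tau_h(u)=\delta\sum_B\hat C(u,B). \tag{1.2}$$
Giving all cells the same weight corrects for the dependence between $X_i$ and $X_{i-k}$.

Next, divide $\mathcal I$ into cells of length $b=1/\lceil n^{2/(4s+1)}\rceil$, and write $t\sim t'$ if $t,t'$ lie in the same such cell. Let $\hat f$ be the histogram of the predictors with bin width $b_0=1/\lceil\sqrt n\rceil$. With $g=n^{-1/(2\beta+1)}$, define
$$\hat\theta=\frac1{n^2b}\sum_{i<j}1\{X_i\sim X_j\}(Y_i-Y_j)^2,\qquad
\hat\sigma_h^2(x)=\frac{\hat\tau_h^2(x)\,\hat\theta}{\int_0^1\hat\tau_g^2(u)\hat f^2(u)\,du}. \tag{1.3}$$
Ratios with a zero denominator are set to zero. The estimator does not use $\alpha$.

The effect of a rough mean is well understood for independent errors. Wang, Brown, Cai and Levine [16] treated a fixed design. For a class of i.i.d. random designs, Shen, Gao, Witten and Han [15] found the minimax rate
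$$n^{-\beta/(2\beta+1)}+n^{-4s\beta/(4s\beta+2s+\beta)}. \tag{1.4}$$
So the mean is harmless exactly when $s\ge\beta/(4\beta+2)$. For a *constant* variance, the second term becomes $n^{-4s/(4s+1)}$; see [14, 15] and, for recent multivariate results, [1, 4].

For dependent data, the results known to us assume a smooth or parametric mean. Fan and Yao [5] consider weak dependence, and Dahl and Levine [3] autoregressive errors. Guo and Koul [7] and Kulik and Wichelhaus [10] consider long memory with a parametric mean.

Our results hold under the assumptions of Section 2, which include the linear processes of [9].

- Theorem 3.1 gives the bandwidth dichotomy for (1.3), including the borderline case. For $\beta=2$ it needs only $s\ge1/6$.
- Theorem 3.4 identifies the minimax rate. Serial correlation replaces the second term of (1.4) by the smaller term $n^{-4s/(4s+1)}$, and memory adds $n^{-\alpha}$.
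- Theorem 3.6 estimates $\sigma$ up to a constant when $m$ is merely bounded.

Several ingredients come from earlier work. Lag moments were used by Reiersøl [13] to remove measurement error. Statistics like $\hat\theta$ appear in [12, 14, 15]. The split into a martingale and a conditional mean follows [17, 9], although we condition on all the errors and use martingales in the predictors only. The moment matching in our lower bound follows [16, 15], and weights whose squares sum to one are also used in [1].

We do not treat multivariate predictors, $\beta>2$, adaptation to $s$ and $\beta$, or the error density problem of [9].

## 2. Preliminaries

Throughout, $\mathcal J$ is a compact interval containing $\mathcal I$ in its interior, and $L$ is a fixed constant.

### 2.1. Predictors and errors

**(P)** The predictors are adapted to a filtration $(\mathcal X_i)$ that is independent of the errors. Given $\mathcal X_{i-1}$, $X_i$ has a density $q_i$. Given $\mathcal X_{i-k-1}$, $(X_i,X_{i-k})$ has a density $p_i$. On $\mathcal J$ and $\mathcal J^2$, respectively, these densities are bounded and Lipschitz with nonrandom constants. The sequence $(X_i,q_i,p_i)$ is stationary and mixing in the sense of ergodic theory. Finally, $f_k:=\mathrm Ep_0>0$ on $\mathcal J^2$.

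No mixing rate is imposed. The marginal density $f=\mathrm Eq_0$ is then positive on $\mathcal J$. The two main examples are as follows.

**(P1)** The $X_i$ are i.i.d., and $f$ is positive and Lipschitz on $\mathcal J$.

**(P2)** $X_i=\mu+\sum_{j\ge0}a_j\zeta_{i-j}$, where $a_0=1$, $\sum a_j^2<\infty$, and $f>0$ on $\mathcal J$. The $\zeta_i$ are i.i.d. and centered, with finite variance and a bounded Lipschitz density $f_\zeta$.

For the errors, fix $\alpha\in(0,1)$.

**(E)** The errors are stationary and ergodic, with $\mathrm E\varepsilon_0^4\le L$ and $|\gamma(k)|\ge1/L$. For $l\ge1$ and $j\in\{0,k\}$,
$$|\gamma(l)|\le Ll^{-\alpha},\qquad|\mathrm{Cov}(\varepsilon_0\varepsilon_j,\varepsilon_l\varepsilon_{l+j})|\le Ll^{-2\alpha}.$$

**(E2)** $\varepsilon_i=\sum_{j\ge0}c_j\eta_{i-j}$, where $c_j\sim C_0j^{-(1+\alpha)/2}$ and $C_0>0$. The $\eta_i$ are i.i.d. with mean zero, variance one and finite fourth moment.

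**Lemma 2.1.** *Condition (P1) implies (P) for every $k$. For every sufficiently large $k$, (P2) implies (P), and (E2) implies (E) with some $L$.*

The proof is in Appendix A.

### 2.2. Functions, kernel and bandwidths

The kernel $K$ is a bounded symmetric probability density with bounded support, and is bounded away from zero near the origin. Let $s\in[0,1]$ and $\beta\in[1,2]$.

**(D)** On $\mathcal J$, the function $m$ is measurable and $|m(t)-m(t')|\le L|t-t'|^s$ for $t\ne t'$. On $\mathcal J$, the function $\sigma$ is $L$-Lipschitz, $1/L\le\sigma\le L$, and $|\sigma(t+w)+\sigma(t-w)-2\sigma(t)|\le L|w|^\beta$.

The case $s=0$ means that $m$ has bounded oscillation. A positive $C^2$ scale function corresponds to $\beta=2$. We write $\Theta$ for the set of triples ($m$, $\sigma$, error law) satisfying (D) and (E).

**(H0)** $nh^{2\beta+1}\to0$ and $\log n/\sqrt{nh}\to0$.

**(H1)** $n^{-4s/(4s+1)}=o\big((nh)^{-1/2}+n^{-\alpha}\big)$.

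For $\beta=2$, (H0) is the condition of the same name in [9]. If $s\ge\beta/(4\beta+4)$, then (H1) follows from (H0).

## 3. Results and discussion

### 3.1. Small and large bandwidths

Put $\bar\sigma=\int_0^1\sigma$, $\bar\varepsilon=n^{-1}\sum\varepsilon_i$ and $\gamma_{n,0}=n^{-1}\sum(\varepsilon_i-\bar\varepsilon)^2$. Let
$$V=\frac{4\,\mathrm{Var}(\varepsilon_0\varepsilon_k)\int K^2}{\gamma^2(k)\,\bar\sigma^2}\int_0^1\frac{\sigma^2(v)}{f_k(x,v)}\,dv .$$
For $\alpha<1/2$ and a two-sided Brownian motion $\mathbb B$, define the multiple Wiener–Itô integrals
$$H_r=C_0^r\int_{\mathbb R^r}'\int_0^1\prod_{j=1}^r(t-y_j)_+^{-(1+\alpha)/2}\,dt\;d\mathbb B(y_1)\cdots d\mathbb B(y_r),\qquad r=1,2.$$
Thus $H_1$ is normal and $H_2$ is a Rosenblatt variable.

**Theorem 3.1.** *Assume (P), (E), (D) with $s>0$, (H0) and (H1). Then*
$$\frac{\hat\sigma_h^2(x)}{\sigma^2(x)}=\gamma_{n,0}+\frac{Z_n}{\sqrt{nh}}+o_P\big((nh)^{-1/2}+n^{-\alpha}\big), \tag{3.1}$$
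*where, conditionally on almost every error sequence, $Z_n\xrightarrow{d}\mathcal N(0,V)$. In particular:*

- *If $hn^{1-2\alpha}\to0$, then*
$$\sqrt{nh}\,\big(\hat\sigma_h^2(x)/\sigma^2(x)-1\big)\xrightarrow{d}\mathcal N(0,V). \tag{3.2}$$
- *If (E2) holds and $hn^{1-2\alpha}\to\lambda\in(0,\infty]$, then*
$$n^\alpha\big(\hat\sigma_h^2(x)/\sigma^2(x)-1\big)\xrightarrow{d}H_2-H_1^2+\lambda^{-1/2}Z, \tag{3.3}$$
*where $Z\sim\mathcal N(0,V)$ is independent of $(H_1,H_2)$.*

**Remark 3.2.** Take $\beta=2$ and $s=1/6$. The only bandwidth condition is then (H0). The two rates of [9, Theorem 3.5], and its large bandwidth limit, hold for every $1/6$-Hölder mean. The predictors need not be linear, the errors need no density, and (3.2) does not need linear errors.

The price is the constant in (3.2). The relative variance in [9] is $V_0=\mathrm{Var}(\varepsilon_0^2)\int K^2/f(x)$, and $V$ is larger than $V_0$ for Gaussian errors. However, when the classical estimator is available, it can be improved by combining it with ours.

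**Corollary 3.3.** *Under the conditions of (3.2), let $\tilde\sigma^2(x)$ satisfy*
$$\frac{\tilde\sigma^2(x)}{\sigma^2(x)}-1=\frac1{nhf(x)}\sum_iK_h(X_i-x)(\varepsilon_i^2-1)+o_P\big((nh)^{-1/2}\big). \tag{3.4}$$
*Put $V_1=2\,\mathrm{Cov}(\varepsilon_0^2,\varepsilon_0\varepsilon_{-k})\int K^2/(\gamma(k)f(x))$. For real $a$, the estimator $(1-a)\tilde\sigma^2(x)+a\hat\sigma_h^2(x)$ satisfies (3.2) with variance*
$$V_0+2a(V_1-V_0)+a^2(V-2V_1+V_0).$$
*If $V_1\ne V_0$, this is smaller than $V_0$ for suitable $a$. For Gaussian errors, $V_1=2V_0$.*

Expansion (3.4) underlies the normal limit in [9], both with and without knowledge of $m$; see (6.4) and Lemmas 6.1–6.4 there. The best $a$ depends on the model, and we do not study its estimation. A similar gain from autocorrelation is known for the conditional mean [18].

### 3.2. Optimal rates

Let
$$r_n=n^{-\beta/(2\beta+1)}+n^{-4s/(4s+1)}+n^{-\alpha}.$$

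**Theorem 3.4.** *Fix a law of the predictors satisfying (P), and let $s\in(0,1]$.*

*(i) The estimator (1.3) with $h=g$ satisfies*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_\Theta P\big(|\hat\sigma_g^2(x)-\sigma^2(x)|>Tr_n\big)=0 .$$

*(ii) Suppose also that the $q_i$ are uniformly bounded on $\mathbb R$ and that $L$ is large enough. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\inf_{T_n}\sup_\Theta P\big(|T_n-\sigma^2(x)|\ge cr_n\big)\ge1/4, \tag{3.5}$$
*where the infimum is over all estimators. This remains true for Gaussian errors with $\gamma(l)\sim\mathrm{const}\cdot l^{-\alpha}$.*

*(iii) Suppose instead that the errors are i.i.d. $\mathcal N(0,1)$, that $s\le1/2$ and that $L\ge2$. Then (3.5) holds over (D) with $r_n$ replaced by $n^{-4s\beta/(4s\beta+2s+\beta)}$. The same bound holds for estimating $\sigma(x)/\sigma(x')$, where $x'\in\mathcal I\setminus\{x\}$.*

**Remark 3.5.** The rate in (iii) is that of [15]. We prove it for our designs, so that (i) and (iii) can be compared under the same law of the predictors. Suppose that
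$$s<\frac{\beta}{4\beta+2},\qquad\alpha>\frac{4s\beta}{4s\beta+2s+\beta}.$$
Then $r_n$ is smaller than the rate in (iii) by a power of $n$. For example, if $\beta=2$, $s=1/6$ and $\alpha\ge2/5$, we attain $n^{-2/5}$. With independent Gaussian errors no estimator is uniformly faster than $n^{-4/11}$.

By (ii), the threshold $\beta/(4\beta+4)$ is sharp: below it, $n^{-\beta/(2\beta+1)}$ cannot be attained uniformly over $\Theta$.

### 3.3. A mean without smoothness

**Theorem 3.6.** *Assume (P) and let $s=0$. Uniformly over $\Theta$, for $x,x'\in\mathcal I$, both*
$$\frac{\hat\tau_g(x)}{\hat\tau_g(x')}-\frac{\sigma(x)}{\sigma(x')}\qquad\text{and}\qquad\frac{\hat\tau_g^2(x)}{\int_0^1\hat\tau_g}-\gamma(k)\sigma^2(x)$$
*are $O_P(n^{-\beta/(2\beta+1)}+n^{-\alpha})$. Under (P1), the first is $O_P(n^{-\beta/(2\beta+1)})$ for every $\alpha$.*

**Remark 3.7.** With i.i.d. Gaussian errors, no polynomial rate is attainable for the ratio uniformly over bounded means. This follows by letting $s\downarrow0$ in Theorem 3.4(iii).

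**Remark 3.8.** If $\gamma(k)$ is known, Theorem 3.6 gives an estimator of $\sigma^2(x)$ itself for every bounded mean. The same is true for FARIMA$(0,d,0)$ errors with unknown $d\in(0,1/2)$, provided (P) holds at lags 1 and 2. In that model $\gamma(1)=(2\varrho-1)/(2-\varrho)$, where $\varrho=\gamma(2)/\gamma(1)$. By Lemma 4.2 below, the ratio of the integrals $\int_0^1\hat\tau_g$ at the two lags estimates $\varrho$ at the rate of Theorem 3.6.

### 3.4. Choice of the lag

Under (P2) and (E2), a suitable lag need not be known. Put
$$S_0(u,B)=\frac1{nh\delta}\sum_iK_h(X_i-u)1_B(X_{i-k}). \tag{3.6}$$
Take $h=g$. Let $\hat k$ be the first lag at which both $\inf_{u,B}S_0(u,B)$ and $|\hat\tau_g(x)|$ exceed $1/\log n$. Let $k_0$ be the first lag with $f_k>0$ on $\mathcal I^2$ and $\gamma(k)\ne0$. It exists by Lemma 2.1.

If $f_k$ vanishes somewhere on $\mathcal I^2$, the corresponding $S_0$ has expectation $O(g+\delta)$, so the lag is rejected with probability tending to one. Otherwise Lemma 4.2 applies after shrinking $\mathcal J$, because its proof does not use $\gamma(k)\neq0$. It shows that $\hat\tau_g(x)-\gamma(k)\bar\sigma\sigma(x)$ tends to zero at a polynomial rate, and its proof shows that $S_0$ stays bounded below.

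Hence $P(\hat k=k_0)\to1$. Theorem 3.1 therefore holds for the selected lag, with $V$ computed at $k_0$.

## 4. Technical details

Constants $C,c$ depend only on $L,k,K,s,\beta,\alpha,\mathcal J$ and the law of the predictors. The bounds in Lemmas 4.1, 4.2 and 4.4 are uniform over $\Theta$.

Except in Section 4.4, we assume that $h\le g$ and $\sqrt{nh}/\log n\to\infty$, and we replace $\alpha$ by $\min(\alpha,9/20)$. This loses nothing, since $(nh)^{-1/2}\ge g^\beta\ge n^{-2/5}$. In (3.3), condition (H0) forces $\alpha<2/5$.

Let $\mathcal H$ be the $\sigma$-field generated by all the errors, and let $\mathcal G_i=\mathcal X_i\vee\mathcal H$. By independence, $q_i$ and $p_i$ are also the conditional densities given $\mathcal G_{i-1}$ and $\mathcal G_{i-k-1}$. If $\psi_i$ is $\mathcal G_i$-measurable and $r\ge1$, then
$$\mathrm E\Big[\Big\{\sum_i\big(\psi_i-\mathrm E[\psi_i|\mathcal G_{i-r}]\big)\Big\}^2\,\Big|\,\mathcal H\Big]\le r\sum_i\mathrm E[\psi_i^2|\mathcal H]. \tag{4.1}$$
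Indeed, the summands are martingale differences along each residue class modulo $r$. We call $\sum_i\mathrm E[\psi_i|\mathcal G_{i-r}]$ the compensator of $\sum_i\psi_i$.

Put
$$\bar\varepsilon'=\frac1n\sum_i\varepsilon_{i-k},\qquad e_i=\varepsilon_i-\bar\varepsilon,\qquad e_i'=\varepsilon_{i-k}-\bar\varepsilon',\qquad\gamma_{n,k}=\frac1n\sum_ie_ie_i'.$$
For a sequence $\xi=(\xi_i)$, define the random functions $p[\xi]=n^{-1}\sum_ip_i\xi_i$ and $q[\xi]=n^{-1}\sum_iq_i\xi_i$.

### 4.1. Decomposition of the estimator

We state four lemmas and derive the upper bounds and limit theorems from them. Lemma 4.1 is proved in Appendix A, Lemma 4.3 in Appendix B, and the other two in Sections 4.2 and 4.3.

**Lemma 4.1.** *(a) We have $\mathrm E|\gamma_{n,0}-1|+\mathrm E|\gamma_{n,k}-\gamma(k)|\le Cn^{-\alpha}$. If $|a_i|\le1$ are functions of the predictors and their conditional densities, then*
$$\mathrm E\Big(\frac1n\sum a_ie_i'\Big)^2\le Cn^{-\alpha},\qquad\mathrm E\Big(\frac1n\sum a_i(\varepsilon_i^2-1)\Big)^2\le Cn^{-2\alpha}.$$

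*(b) There is a sequence $\omega_n\to0$ such that, uniformly in the arguments and for $\pi\in\{p,q\}$,*
$$\mathrm E\,\pi[e]^2+\mathrm E\,\pi[e']^2+\mathrm E|\pi[e^2-\gamma_{n,0}]|+\mathrm E|\pi[ee'-\gamma_{n,k}]|\le C\omega_nn^{-\alpha}.$$
*Under (P1), these four random functions vanish.*

*(c) Almost surely, $p[1]\to f_k$ and $q[1]\to f$ uniformly on $\mathcal J^2$ and $\mathcal J$.*

**Lemma 4.2.** *Let $s\in[0,1]$. There are events $\mathcal E_n$ with $P(\mathcal E_n)\to1$ such that*
$$\hat\tau_h(u)=\gamma_{n,k}\,\bar\sigma\,\sigma(u)+J_1(u)+J_2(u),$$
*where, uniformly in $u\in\mathcal I$,*
$$\mathrm E|J_1(u)|1_{\mathcal E_n}\le C(nh)^{-1/2},$$
$$\mathrm E|J_2(u)|1_{\mathcal E_n}\le C\big\{h^\beta+(nh)^{-(1+s)/(2+s)}+(\omega_n+h^{2s})n^{-\alpha}\big\}.$$
*Under (P1), the last term may be omitted. Moreover, $\sup_{u\in\mathcal I}|\hat\tau_g(u)|=O_P(1)$.*

**Lemma 4.3.** *If $s>0$, then for each fixed model*
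$$\frac{2\sqrt{nh}\,J_1(x)}{\gamma(k)\bar\sigma\sigma(x)}=Z_n+o_P(1),$$
*with $Z_n$ as in Theorem 3.1.*

**Lemma 4.4.** *Let $s>0$ and $I_n=\int_0^1\sigma^2q[1]^2$. Then*
$$\hat\theta=\gamma_{n,0}I_n+O_P\big(n^{-4s/(4s+1)}+n^{-2/5}+\omega_nn^{-\alpha}\big),$$
$$\int_0^1\sigma^2\hat f^2=I_n+O_P(n^{-1/2}),\qquad\sup_{\mathcal I}\hat f=O_P(1).$$

*Proof of Theorems 3.1, 3.4(i) and 3.6.* Theorem 3.6 follows from Lemma 4.2 with $h=g$ and $s=0$, Lemma 4.1(a) and Fubini's theorem. Here we use $(ng)^{-1/2}=g^\beta$.

Now let $s>0$. Since $\hat\tau_g$ and $\hat f$ are uniformly $O_P(1)$, Lemmas 4.2 and 4.4 give
$$\int_0^1\hat\tau_g^2\hat f^2=\gamma_{n,k}^2\bar\sigma^2I_n+O_P\big(g^\beta+(\omega_n+g^{2s})n^{-\alpha}\big).$$
By Lemma 4.1, $I_n$ and $|\gamma_{n,k}|$ are bounded away from zero with probability tending to one. Hence, uniformly over $\Theta$,
$$\frac{\hat\sigma_h^2(x)}{\sigma^2(x)}=\gamma_{n,0}\Big(1+\frac{J_1(x)+J_2(x)}{\gamma_{n,k}\bar\sigma\sigma(x)}\Big)^2+O_P\big(g^\beta+n^{-4s/(4s+1)}+(\omega_n+g^{2s})n^{-\alpha}\big). \tag{4.2}$$
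Taking $h=g$ proves Theorem 3.4(i).

Under (H0), both $h^\beta$ and $g^\beta$ are $o((nh)^{-1/2})$. So (4.2), (H1) and Lemma 4.3 give (3.1). Then (3.2) follows from Lemma 4.1(a).

For (3.3), we use $n^\alpha(\gamma_{n,0}-1)\xrightarrow{d}H_2-H_1^2$, which is (A.1) below. This sequence is $\mathcal H$-measurable, and the limit law of $Z_n$ given $\mathcal H$ is nonrandom. The two sequences therefore converge jointly, with independent limits. $\square$

### 4.2. Proof of Lemma 4.2

**The event $\mathcal E_n$.** For a small $c>0$, let $\mathcal E_n$ be the event that
$$\frac1n\sum_{i=1-k}^n\varepsilon_i^2\le2,\qquad\inf_{\mathcal J^2}p[1]\ge c,\qquad\inf_{u,B}S_0(u,B)\ge c.$$
The first two conditions hold with probability tending to one, by Lemma 4.1.

For the third, choose $\kappa>0$ with $K\ge\kappa$ on $[-\kappa,\kappa]$. Every interval $[u-\kappa h,u+\kappa h]$ contains a cell $A$ of a fixed grid of mesh $\kappa h$. The count $\sum_i1_A(X_i)1_B(X_{i-k})$ has compensator $n\iint_{A\times B}p[1]$. This is always at most $Cnh\delta$, and it is of exact order $nh\delta$ when $p[1]$ is close to $f_k$.

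Freedman's inequality [6] bounds by $2\exp\{-y^2/(2v+2y)\}$ the probability of a deviation $y$ for a martingale with increments bounded by one and predictable variance at most $v$. Apply it in each residue class modulo $k+1$. The count falls below a small multiple of $nh\delta$, while $p[1]$ is close to $f_k$, with probability at most $C\exp(-c'nh\delta)$. There are $O(n^2)$ pairs $(A,B)$, and $nh\delta\ge\sqrt{nh}/2$ grows faster than $\log n$. Hence $P(\mathcal E_n)\to1$.

All pathwise bounds below hold on $\mathcal E_n$. We write $R=O_*(a)$ when $\mathrm E|R|1_{\mathcal E_n}\le Ca$, uniformly in $u$ and $B$.

**Linearization.** Fix $u$. Let $\mu_1$ be $m+\bar\varepsilon\sigma$ minus its average with respect to $h^{-1}K_h(t-u)\,dt$. On each cell $B$, let $\mu_2$ be $m+\bar\varepsilon'\sigma$ minus its Lebesgue average over $B$. Then $|\mu_1|\le Ch^s$ on the support of $K_h(\cdot-u)$, and $|\mu_2|\le C\delta^s$. Put
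$$y_i=\mu_1(X_i)+\sigma(X_i)e_i,\qquad y_i'=\mu_2(X_{i-k})+\sigma(X_{i-k})e_i'.$$
A covariance is unchanged by shifts, so $\hat C(u,B)$ is the weighted covariance of $y_i$ and $y_i'$.

Define $S_1,S_2,S_3$ by inserting the factors $y_i$, $y_i'$ and $y_iy_i'$ into the sum (3.6). For $j=0,\dots,3$, write $S_j=\Lambda_j+D_j$, where $\Lambda_j$ is the compensator with $r=k+1$. Let $D_B=(D_0,D_1,D_2,D_3)$. By (4.1) and the fourth moment bound, for every collection $\mathcal B$ of cells with total length $|\mathcal B|$,
$$\Big|\delta\sum_{B\in\mathcal B}D_B\Big|^2=O_*\Big(\frac{|\mathcal B|}{nh}\Big). \tag{4.3}$$
In particular, $|D_B|^2=O_*(1/(nh\delta))$.

Let $a_j=\Lambda_j/\Lambda_0$ and $d_j=D_j-a_jD_0$. Then $S_j/S_0=a_j+d_j/S_0$, and so
$$\hat C(u,B)=a_3-a_1a_2+\frac{d_3-a_1d_2-a_2d_1}{S_0}-\frac{d_1d_2}{S_0^2}.$$
The $a_j$ are bounded, $S_0$ and $\Lambda_0$ are at least $c$, and $1/S_0=1/\Lambda_0-D_0/(S_0\Lambda_0)$. Therefore
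$$\hat C(u,B)=a_3-a_1a_2+\ell_B\cdot D_B+O_*\Big(\frac1{nh\delta}\Big), \tag{4.4}$$
where $\ell_B=\Lambda_0^{-1}(2a_1a_2-a_3,\,-a_2,\,-a_1,\,1)$.

**The compensators.** Write
$$\langle F\rangle=\frac1{h\delta}\iint K_h(t-u)1_B(v)F(t,v)\,dt\,dv,$$
and let $\sigma_1=\sigma(t)$, $\sigma_2=\sigma(v)$, $\mu_1=\mu_1(t)$ and $\mu_2=\mu_2(v)$. Then $\Lambda_0=\langle p[1]\rangle$, and
$$\Lambda_1=\langle\mu_1p[1]\rangle+\langle\sigma_1p[e]\rangle,\qquad\Lambda_2=\langle\mu_2p[1]\rangle+\langle\sigma_2p[e']\rangle,$$
$$\Lambda_3=\langle\mu_2(\mu_1p[1]+\sigma_1p[e])\rangle+\langle\mu_1\sigma_2p[e']\rangle+\gamma_{n,k}\langle\sigma_1\sigma_2p[1]\rangle+\langle\sigma_1\sigma_2p[ee'-\gamma_{n,k}]\rangle.$$
On $\mathcal E_n$, all the functions $p[\cdot]$ here are bounded and Lipschitz with constant $C$.

The function $\mu_2$ integrates to zero over $B$ and is multiplied by functions that are Lipschitz in $v$. Hence each term containing $\mu_2$ is $O(\delta^{1+s})$. In the same way, $\langle\mu_1p[1]\rangle=O(h^{1+s})$. Lemma 4.1(b) then gives
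$$\Lambda_1^2+\Lambda_2^2=O_*(h^2+\delta^2+\omega_nn^{-\alpha}). \tag{4.5}$$

In the second term of $\Lambda_3$, we may replace $p[e'](t,v)$ by $p[e'](t,v)-p[e'](u,v)$, because $\mu_1$ has kernel average zero. By Lemma 4.1(a), this difference has $L^2$ norm at most $Chn^{-\alpha/2}$. The term is thus
$$O_*(h^{1+s}n^{-\alpha/2})=O_*(h^2+h^{2s}n^{-\alpha}).$$

For the third term, let $\sigma_B$ be the average of $\sigma$ over $B$, and write
$$\sigma_1\sigma_2-\sigma(u)\sigma_B=\sigma_1(\sigma_2-\sigma_B)+\sigma_B(\sigma_1-\sigma(u)).$$
The first part contributes $O(\delta^2)$, as for $\mu_2$. The second contributes $O(h^\beta+h^2)$, by the symmetry of $K$, condition (D) and the Lipschitz property of $p[1]$.

The last term of $\Lambda_3$ is $O_*(\omega_nn^{-\alpha})$ by Lemma 4.1(b). Altogether,
$$a_3-a_1a_2=\gamma_{n,k}\sigma(u)\sigma_B+O_*\big(h^\beta+\delta^{1+s}+(\omega_n+h^{2s})n^{-\alpha}\big). \tag{4.6}$$
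Under (P1), all the terms that produced $n^{-\alpha}$ vanish.

Define $J_1(u)=\delta\sum_B\ell_B\cdot D_B$ on $\mathcal E_n$, and $J_1(u)=0$ elsewhere. We have $\delta\sum_B\sigma_B=\bar\sigma$. Also, both $\delta^{1+s}$ and $1/(nh\delta)$ are of order $(nh)^{-(1+s)/(2+s)}$. Averaging (4.4) and (4.6) over $B$ gives the bound on $J_2$.

**The linear term.** The coefficients $\ell_B$ depend on the whole sample, so we sum by parts. Each term of $\Lambda_j$ is either $O(\delta)$ or the average over $B$ of a function that is Lipschitz in $v$ and does not depend on $B$. Numbering the cells from left to right, we obtain
$$|\ell_{B_r}|\le C,\qquad|\ell_{B_{r+1}}-\ell_{B_r}|\le C\delta. \tag{4.7}$$
With $T_r=\delta\sum_{j\le r}D_{B_j}$, it follows that
$$|J_1(u)|\le C|T_M|+C\delta\sum_{r<M}|T_r|.$$
By (4.3), this is $O_*((nh)^{-1/2})$.

**The uniform bound.** We have $|\hat C(u,B)|\le\sum_iw_i(y_i^2+y_i'^2)$. Since $S_0\ge c$,
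$$|\hat\tau_g(u)|\le\frac C{ng}\sum_iK_g(X_i-u)(1+\varepsilon_i^2+\varepsilon_{i-k}^2).$$
There are $O(1/g)$ fixed intervals of length $O(g)$ such that each kernel window lies in one of them. Bound $K_g$ by a multiple of the indicator of that interval.

Each resulting normalized sum has compensator at most $C$. By (4.1), its centered part has second moment at most $C/(ng)$. These second moments add up to at most $C/(ng^2)\le C$. Hence the maximum is $O_P(1)$. $\square$

### 4.3. Proof of Lemma 4.4

**Sums over close pairs.** Let $\phi,\psi$ be nonrandom functions bounded by $C$, and let $\phi_b,\psi_b$ be their averages over the cells of length $b$. Let $\xi_i=\varepsilon_i^a$ and $\xi_j'=\varepsilon_j^{a'}$, where $a,a'$ are nonnegative integers with $a+a'\le2$. We claim that, for any cell length $b$,
$$\frac1{n^2b}\sum_{i<j}1\{X_i\sim X_j\}\phi(X_i)\psi(X_j)\xi_i\xi_j'=\frac1{n^2}\sum_{i<j}\xi_i\xi_j'\int_0^1\phi_b\psi_bq_iq_j+R_n, \tag{4.8}$$
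where $\mathrm E|R_n|\le C\{b+n^{-1/2}+(n^2b)^{-1/2}\}$.

First, center the $j$th inner sum given $\mathcal G_{j-1}$. Successive conditioning shows that two distinct predictors share a cell with probability at most $Cb$, and three with probability at most $Cb^2$. By (4.1), the centered sum has second moment at most $C(n^2b+n^3b^2)$ before normalization.

Since $q_j$ is Lipschitz, the normalized compensator equals
$$\frac1{n^2}\sum_j\xi_j'\sum_{i<j}\xi_i\,(1_{\mathcal I}\phi\psi_bq_j)(X_i),$$
up to a term with $L^1$ norm $O(b)$.

Next, for $w\in\mathcal I$, define
$$F_j(w)=\sum_{i<j}\xi_i\Big\{(1_{[w,1]}\phi\psi_b)(X_i)-\int_w^1\phi\psi_bq_i\Big\}.$$
By (4.1), $\mathrm E|\xi_j'F_j(w)|\le C\sqrt n$. Write $q_j(t)=q_j(0)+\int_0^1q_j'(w)1\{w\le t\}\,dw$, where $|q_j'|\le C$. This gives the pathwise bound
$$\Big|\sum_{i<j}\xi_i\Big\{(1_{\mathcal I}\phi\psi_bq_j)(X_i)-\int_0^1\phi\psi_bq_iq_j\Big\}\Big|\le C|F_j(0)|+C\int_0^1|F_j(w)|\,dw.$$
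Passing to the integrals therefore costs $O(n^{-1/2})$ in $L^1$. Finally, replacing $\phi$ by $\phi_b$ costs $O(b)$, because $q_iq_j$ is Lipschitz. This proves (4.8).

**Behaviour of $\hat\theta$.** Let $\mu=m-m_b$, so that $|\mu|\le Lb^s$. If $X_i\sim X_j$, then
$$Y_i-Y_j=\{\mu(X_i)-\mu(X_j)\}+\{\sigma(X_i)\varepsilon_i-\sigma(X_j)\varepsilon_j\}.$$
The square of the first bracket contributes $O_P(b^{2s})$ to $\hat\theta$.

Apply (4.8) to the remaining terms of the square. In the four cross terms, $\phi_b\psi_b=O(b)$, because $\mu_b=0$ and $(\mu\sigma)_b=O(b)$. In the three terms from the square of the second bracket, $\phi_b\psi_b=\sigma^2+O(b)$. Furthermore,
$$\frac1{n^2}\sum_{i<j}q_iq_j(\varepsilon_i-\varepsilon_j)^2=q[1]q[e^2]-q[e]^2=\gamma_{n,0}q[1]^2+q[1]\,q[e^2-\gamma_{n,0}]-q[e]^2.$$
The expansion of $\hat\theta$ now follows from Lemma 4.1(b). Indeed, $b^{2s}$ and $(n^2b)^{-1/2}$ are of order $n^{-4s/(4s+1)}$, and $b\le n^{-2/5}$.

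**Behaviour of $\hat f$.** With $\sim$ now referring to cells of length $b_0$,
$$\int_0^1\sigma^2\hat f^2=\frac1{n^2b_0}\sum_{i,j}1\{X_i\sim X_j\}(\sigma^2)_{b_0}(X_i).$$
The diagonal is $O(1/(nb_0))$. By (4.8), the rest is $I_n+O_P(n^{-1/2})$.

Each histogram value has compensator at most $C$, and a centered part with second moment at most $C/(nb_0)$. Summing over the $1/b_0$ bins shows that $\sup\hat f=O_P(1)$. $\square$

### 4.4. Proof of Theorem 3.4(ii) and (iii)

We use Le Cam's two-point argument. Suppose two mixtures of models have total variation distance at most $1/2$, and their target values differ by $2\Delta$. Then every estimator errs by at least $\Delta$, with probability at least $1/4$, in one of the models. It suffices to treat the terms of $r_n$ separately.

Let $z_i$ be i.i.d. $\mathcal N(0,1)$. Let $\chi_i$ be an independent Gaussian FARIMA$(0,(1-\alpha)/2,0)$ sequence with unit variance. Its covariances are positive and asymptotic to a multiple of $l^{-\alpha}$. Its spectral density is at least $c|\lambda|^{\alpha-1}$.

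Let $\Gamma\succeq I$ be the covariance matrix of $z+\chi$ over the sample. Let $\varphi_0$ be a smooth function with values in $[0,1]$, support in $[-1,1]$ and $\varphi_0(0)=1$. Below, $c_*$ is a small constant.

The error laws used for (ii) are Gaussian. Their covariances are uniformly $O(l^{-\alpha})$, and $\gamma(k)$ is bounded below. By Isserlis' formula, they satisfy (E) for large $L$.

#### 4.4.1. Hiding variance in the mean

Fix an integer $\nu$. Let $R_j$, $j\in\mathbb Z$, be i.i.d. bounded variables whose first $\nu$ moments are those of $\mathcal N(0,1)$. Gauss–Hermite quadrature provides such a law. Put
$$G(u)=\sum_jR_j\cos\big(\tfrac\pi2(u/b-j)\big)1\{|u/b-j|<1\}.$$
The squared weights sum to one, so the first $\nu$ moments of every $G(u)$ are standard normal. Also, $G$ is bounded and is Lipschitz with constant $C/b$.

**Lemma 4.5.** *Let $\varphi:\mathbb R\to[0,1]$, $0<\rho\le1/2$ and $\rho_i=\rho\varphi^2(X_i)$. Let $N$ count the ordered pairs $i\ne j$ with $\rho_i\rho_j>0$ and $|X_i-X_j|<2b$. The total variation distance between the laws of*
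$$(X_i,z_i)_i\qquad\text{and}\qquad\big(X_i,\sqrt{\rho_i}\,G(X_i)+\sqrt{1-\rho_i}\,z_i\big)_i$$
*is at most $C(\rho^2\mathrm EN+n\rho^{\nu+1})^{1/2}$, where $C$ depends only on $\nu$ and $k$.*

*Proof.* Condition on the predictors. Let $\mathrm{He}_j$ be the Hermite polynomials. By Mehler's formula, the density of $\mathcal N(\sqrt\rho\,a,1-\rho)$ relative to $\mathcal N(0,1)$ is
$$\sum_{j\ge0}\rho^{j/2}\,\mathrm{He}_j(a)\mathrm{He}_j(y)/j!.$$
Let $G'$ be an independent copy of $G$. One plus the chi-square divergence equals $\mathrm E\prod_i(1+\psi_i)$, where the factors are positive and
$$\psi_i=\sum_{j\ge1}\rho_i^j\,\mathrm{He}_j(G(X_i))\,\mathrm{He}_j(G'(X_i))/j!.$$
Cramér's inequality $|\mathrm{He}_j(a)|\le2\sqrt{j!}\,e^{a^2/4}$ gives $|\psi_i|\le C\rho$. Moment matching gives $0\le\mathrm E\psi_i\le C\rho^{\nu+1}$.

If $i$ belongs to no pair counted by $N$, then $\psi_i$ is independent of all the other factors. It contributes $1+\mathrm E\psi_i$.

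The product over the remaining indices is at most $e^F$, where $F$ is the sum of their $\psi_i$. Let $N_j$ count those indices with $|X_i/b-j|<1$. Changing $(R_j,R_j')$ changes $F$ by at most $C\rho N_j$. Moreover,
$$\sum_jN_j^2=\sum_jN_j(N_j-1)+\sum_jN_j\le4N.$$
The bounded differences inequality [11] states that $\mathrm Ee^{F-\mathrm EF}\le\exp(\sum c_j^2/8)$ for differences bounded by $c_j$.

So the chi-square divergence is at most $e^U-1$, where $U=C(\rho^2N+n\rho^{\nu+1})$. The conditional total variation distance is at most $\min(1,\sqrt{e^U-1})\le2\sqrt U$. Taking expectations proves the lemma. $\square$

In both applications, $\rho$ is a multiple of a negative power of $n$. We fix $\nu$ so that $n\rho^{\nu+1}\to0$.

*The term $n^{-4s/(4s+1)}$.* Take $\varphi\equiv1$, $b=n^{-2/(4s+1)}$ and $\rho=c_*b^{2s}$. Compare
$$Y_i=z_i+\chi_i\qquad\text{with}\qquad Y_i=\sqrt\rho\,G(X_i)+\sqrt{1-\rho}\,z_i+\chi_i.$$
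The conditional variances are $2$ and $2-\rho$. The mean $\sqrt\rho\,G$ has $s$-Hölder constant at most $C\sqrt{c_*}$.

Adding the independent sequence $\chi$ cannot increase total variation. Since $\mathrm EN\le Cn^2b$, Lemma 4.5 bounds the distance by $Cc_*+o(1)$.

*Part (iii).* Define $b$ and $h$ by
$$b^{2s}=h^\beta=n^{-4s\beta/(4s\beta+2s+\beta)},$$
so that $b\le h$. Take $\rho=c_*h^\beta$ and $\varphi=\varphi_0((\cdot-x)/h)$. Compare $(m,\sigma^2)=(0,1)$ with $(\sqrt\rho\,\varphi G,\ 1-\rho\varphi^2)$.

Both satisfy (D) for small $c_*$. We have $\rho^2\mathrm EN\le C\rho^2n^2bh=Cc_*^2$, so Lemma 4.5 applies. Both $\sigma^2(x)$ and, for large $n$, $\sigma(x)/\sigma(x')$ change by an amount of order $\rho$.

#### 4.4.2. The term $n^{-\beta/(2\beta+1)}$

Take $m=0$ and $\varepsilon=(z+\chi)/\sqrt2$. Compare $\sigma\equiv1$ with $\sigma=1+c_*g^\beta\varphi_0((\cdot-x)/g)$. Let $A$ be the diagonal matrix with entries $\sigma(X_i)-1\ge0$.

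Given the predictors, the Kullback–Leibler divergence is
$$\tfrac12\operatorname{tr}(\Gamma^{-1}A\Gamma A)+\operatorname{tr}A-\log\det(I+A)\le\tfrac32\operatorname{tr}A^2.$$
Here we used $\Gamma\succeq I$ and $\Gamma_{ii}=2$. The expectation is at most $Cc_*^2ng^{2\beta+1}=Cc_*^2$. Pinsker's inequality completes this case.

#### 4.4.3. The term $n^{-\alpha}$

Put $\rho=c_*n^{-\alpha}$. Let $U_i$ be an independent stationary Gaussian sequence with variance $\rho$ and uniform spectral measure on $[-1/n,1/n]$. Then
$$|\mathrm{Cov}(U_0,U_l)|\le\rho\min(1,n/l)\le c_*l^{-\alpha},\qquad\mathrm E(U_1-U_0)^2\le\rho/n^2.$$
Compare $Y=z+\chi$ with $Y=z+\chi+U$. The variances are $2$ and $2+\rho$. By convexity, the divergence is at most $\frac12\mathrm E[U^\top\Gamma^{-1}U]$.

Let $\tilde U_i=\Psi(i/n)U_i$, where $\Psi$ is Lipschitz, has compact support and equals one on $[-1,1]$. We have
$$U^\top\Gamma^{-1}U=\sup_a\frac{(a^\top U)^2}{a^\top\Gamma a},\qquad a^\top U=\sum_ia_i\tilde U_i.$$
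Parseval's identity and the Cauchy–Schwarz inequality, followed by Hölder's inequality, give
$$U^\top\Gamma^{-1}U\le C\int_{-\pi}^\pi\Big|\sum_j\tilde U_je^{\mathrm ij\lambda}\Big|^2|\lambda|^{1-\alpha}d\lambda\le C\Big(\sum_j\tilde U_j^2\Big)^{\frac{1+\alpha}2}\Big(\sum_j(\tilde U_j-\tilde U_{j-1})^2\Big)^{\frac{1-\alpha}2}.$$
The last two sums, taken over all integers, have expectations at most $Cn\rho$ and $C\rho/n$. By Hölder's inequality again, the divergence is at most $C\rho n^\alpha=Cc_*$. This completes the proof of Theorem 3.4. $\square$

## Appendix A: LRD processes

### Proof of Lemma 2.1

The case (P1) is immediate. Under (P2), let $\mathcal X_i$ be generated by $\zeta_j$, $j\le i$. Then $q_i$ is a shift of $f_\zeta$. Write
$$X_{i-k}=\zeta_{i-k}+R,\qquad X_i=\sum_{j<k}a_j\zeta_{i-j}+a_k\zeta_{i-k}+R',$$
where $R$ and $R'$ are $\mathcal X_{i-k-1}$-measurable. The density $\tilde f_k$ of $\sum_{j<k}a_j\zeta_{i-j}$ inherits the bound and the Lipschitz constant of $f_\zeta$. Also,
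$$p_i(t,v)=f_\zeta(v-R)\,\tilde f_k\big(t-a_k(v-R)-R'\big).$$
So $p_i$ is bounded and Lipschitz, uniformly in $k$. The sequence $(X_i,q_i,p_i)$ is a factor of an i.i.d. sequence and is therefore mixing.

As $k\to\infty$, we have $a_k\to0$ and $R'\to\mu$ in $L^2$, while the law of $R$ is fixed. Weak convergence and equicontinuity give $\tilde f_k(\cdot-\mu)\to f$ locally uniformly. Hence $f_k(t,v)\to f(t)f(v)$ uniformly on $\mathcal J^2$, and $f_k>0$ there for large $k$.

Under (E2), $\gamma(l)$ is asymptotic to a positive multiple of $l^{-\alpha}$. Moreover,
$$\mathrm{Cov}(\varepsilon_0\varepsilon_j,\varepsilon_l\varepsilon_{l+j})=\gamma^2(l)+\gamma(l+j)\gamma(l-j)+(\mathrm E\eta_0^4-3)\sum_tc_tc_{t+j}c_{t+l}c_{t+l+j}.$$
The last sum is $O(l^{-1-\alpha})$, which proves (E). $\square$

### Proof of Lemma 4.1

Part (a) follows by conditioning on the $a_i$ and summing the covariance bounds in (E). Recall that $\alpha<1/2$ here. Part (c) follows from the ergodic theorem and equicontinuity.

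For (b), let $\pi_i$ stand for $p_i(t,v)$ or $q_i(t)$. Let $\varrho_l$ be the supremum of $|\mathrm{Cov}(\pi_0,\pi_l)|$ over both choices and all arguments. Mixing and equicontinuity give $\varrho_l\to0$. Hence
$$\omega_n^2:=\frac1n\sum_{l=0}^{n-1}\varrho_l\Big(\frac n{1+l}\Big)^{2\alpha}\to0.$$
Put $\tilde\pi[\xi]=n^{-1}\sum(\pi_i-\mathrm E\pi_i)\xi_i$. Suppose $\xi$ is stationary, is independent of $(\pi_i)$, and satisfies $|\mathrm E\xi_0\xi_l|\le C(1+l)^{-a}$ with $0\le a\le2\alpha$. Then
$$\mathrm E\,\tilde\pi[\xi]^2\le\frac Cn\sum_{l=0}^{n-1}\varrho_l(1+l)^{-a}\le C\omega_n^2n^{-a}.$$

The four sequences in (b) have sample mean zero, so $\pi[\cdot]=\tilde\pi[\cdot]$ for each of them. In particular, these functions vanish under (P1). Now write $e_i=\varepsilon_i-\bar\varepsilon$ and
$$e_ie_i'-\gamma_{n,k}=(\varepsilon_i\varepsilon_{i-k}-\gamma(k))-\bar\varepsilon'\varepsilon_i-\bar\varepsilon\,\varepsilon_{i-k}+(\gamma(k)+\bar\varepsilon\bar\varepsilon'-\gamma_{n,k}).$$
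The last bracket is $O(n^{-\alpha})$ in $L^1$, and $\bar\varepsilon,\bar\varepsilon'$ are $O(n^{-\alpha/2})$ in $L^2$.

Apply the preceding bound with $a=2\alpha$, $\alpha$ and $0$. For the middle terms use the Cauchy–Schwarz inequality. For the constant terms use the independence of $\tilde\pi[1]$ and the errors. The sequences $e'$ and $e^2-\gamma_{n,0}$ are treated identically. Since $\omega_n^2\le C\omega_n$, this proves (b). $\square$

### Limit theorem

Assume (E2) with $\alpha<1/2$. The joint convergence theorem for multilinear polynomial forms with long memory [2] gives
$$\Big(n^{\alpha/2-1}\sum_i\varepsilon_i,\ \ n^{\alpha-1}\sum_i\sum_{j\ne j'}c_jc_{j'}\eta_{i-j}\eta_{i-j'}\Big)\xrightarrow{d}(H_1,H_2).$$
The diagonal part $n^{-1}\sum_i\sum_jc_j^2(\eta_{i-j}^2-1)$ is $O_P(n^{-1/2})$. Consequently,
$$n^\alpha(\gamma_{n,0}-1)\xrightarrow{d}H_2-H_1^2. \tag{A.1}$$

## Appendix B: Martingale CLT

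### Proof of Lemma 4.3

Take $u=x$ in Section 4.2. Let $v_B$ be the midpoint of $B$, and put
$$\ell^0(v)=f_k(x,v)^{-1}\big(-\gamma(k)\sigma(x)\sigma(v),\,0,\,0,\,1\big).$$
By (4.5), (4.6) and Lemma 4.1, $\ell_B\to\ell^0(v)$ in probability when $B$ is the cell containing a fixed point $v$. By (4.7) and the Lipschitz property of $\ell^0$,
$$\Delta_n:=\max_B|\ell_B-\ell^0(v_B)|\xrightarrow{P}0.$$

Divide the cells into $R$ runs of consecutive cells, each of total length at most $2/R$. Sum by parts within each run and use (4.3). This gives
$$\Big|\delta\sum_B(\ell_B-\ell^0(v_B))\cdot D_B\Big|\le\Delta_n\,O_*\big(\sqrt{R/(nh)}\big)+O_*\big((Rnh)^{-1/2}\big).$$
Let $n\to\infty$ and then $R\to\infty$. We may thus replace $\ell_B$ by $\ell^0(v_B)$ in $J_1(x)$, at a cost of $o_P((nh)^{-1/2})$.

Define
$$W(v)=\frac{2\sigma(v)1_{\mathcal I}(v)}{\gamma(k)\bar\sigma f_k(x,v)},\qquad\xi_i=\varepsilon_i\varepsilon_{i-k}-\gamma(k),\qquad\psi_i=K_h(X_i-x)W(X_{i-k})\xi_i.$$
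After the replacement, $2\sqrt{nh}\,J_1(x)/(\gamma(k)\bar\sigma\sigma(x))$ has the form
$$(nh)^{-1/2}\sum_i\big(\psi_i^*-\mathrm E[\psi_i^*|\mathcal G_{i-k-1}]\big).$$
On the $\mathcal H$-measurable event in the first condition of $\mathcal E_n$,
$$|\psi_i^*-\psi_i|\le CK_h(X_i-x)\big(h^s+\delta^s+|\bar\varepsilon|+|\bar\varepsilon'|\big)(1+|\varepsilon_i|)(1+|\varepsilon_{i-k}|).$$
Since $s>0$, (4.1) allows us to replace $\psi_i^*$ by $\psi_i$ at a cost of $o_P(1)$.

Next, $|\mathrm E[\psi_i|\mathcal G_{i-1}]|\le Ch|\xi_i|$. Applying (4.1) to these conditional means shows that changing $\mathcal G_{i-k-1}$ to $\mathcal G_{i-1}$ costs $O_P(\sqrt h)$. We are left with the martingale
$$Z_n=(nh)^{-1/2}\sum_i\big(\psi_i-\mathrm E[\psi_i|\mathcal G_{i-1}]\big).$$
The sum of its conditional variances is
$$\int K^2\cdot\frac1n\sum_iq_i(x)W^2(X_{i-k})\xi_i^2+O(h)\,\frac1n\sum_i\xi_i^2.$$
The product of a mixing system and an ergodic system is ergodic. So this sum converges almost surely to
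$$\int K^2\cdot\mathrm E\xi_0^2\int f_k(x,v)W^2(v)\,dv=V.$$

For each threshold, the conditional Lindeberg sum is at most
$$\frac Cn\sum_i\xi_i^2\,1\{|\xi_i|>c\sqrt{nh}\},$$
with $c>0$ depending on the threshold. This tends to zero almost surely.

By Fubini's theorem, both limits hold given almost every error sequence. The martingale central limit theorem [8, Corollary 3.1] under these two conditions gives $Z_n\xrightarrow{d}\mathcal N(0,V)$ conditionally on the errors. $\square$

### Proof of Corollary 3.3

By Lemma 4.1(a), the compensator of the leading term in (3.4) is $O_P(n^{-\alpha})=o_P((nh)^{-1/2})$. The preceding martingale argument therefore applies to
$$K_h(X_i-x)\Big\{(1-a)\frac{\varepsilon_i^2-1}{f(x)}+aW(X_{i-k})\xi_i\Big\}.$$
Since $\int f_k(x,v)W(v)\,dv=2/\gamma(k)$, the limiting variance is $(1-a)^2V_0+2a(1-a)V_1+a^2V$. Its derivative at $a=0$ is $2(V_1-V_0)$.

For Gaussian errors, $\mathrm{Cov}(\varepsilon_0^2,\varepsilon_0\varepsilon_{-k})=2\gamma(k)$ and $\mathrm{Var}(\varepsilon_0^2)=2$. Hence $V_1=2V_0$. $\square$

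## References

[1] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[2] S. Bai and M. S. Taqqu. Multivariate limits of multilinear polynomial-form processes with long memory. *Statist. Probab. Lett.*, 83:2473–2485, 2013.

[3] C. M. Dahl and M. Levine. Nonparametric estimation of volatility models with serially dependent innovations. *Statist. Probab. Lett.*, 76:2007–2016, 2006.

[4] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[5] J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 85:645–660, 1998.

[6] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3:100–118, 1975.

[7] H. Guo and H. L. Koul. Asymptotic inference in some heteroscedastic regression models with long memory design and errors. *Ann. Statist.*, 36:458–487, 2008.

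[8] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] R. Kulik and C. Wichelhaus. Nonparametric conditional variance and error density estimation in regression models with dependent errors and predictors. *Electron. J. Statist.*, 5:856–898, 2011.

[10] R. Kulik and C. Wichelhaus. Conditional variance estimation in regression models with long memory. *J. Time Series Anal.*, 33:468–483, 2012.

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[12] U. U. Müller, A. Schick and W. Wefelmeyer. Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics*, 37:179–188, 2003.

[13] O. Reiersøl. Confluence analysis by means of lag moments and other methods of confluence analysis. *Econometrica*, 9:1–24, 1941.

[14] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421, 2008.

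[15] Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 48:3589–3618, 2020.

[16] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 36:646–664, 2008.

[17] W. B. Wu and J. Mielniczuk. Kernel density estimation for linear processes. *Ann. Statist.*, 30:1441–1459, 2002.

[18] Z. Xiao, O. B. Linton, R. J. Carroll and E. Mammen. More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.*, 98:980–992, 2003.
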